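\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Prescribing Eigenvalues through a Main-Diagonal Submatrix:\\ a Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a square matrix in which only one $m\times m$ main diagonal block may be changed, and $k\le m$ numbers that are not eigenvalues of the complementary principal submatrix. Eslahchi and Kokabifar construct a smallest change of the block, in the spectral norm, that turns these numbers into eigenvalues. The construction applies when the $k$th smallest singular value of a parametrized Schur complement attains a positive maximum, is simple there, and has a right singular vector whose $k$ blocks are linearly independent. We give a short proof of this theorem, under somewhat weaker assumptions and with repeated eigenvalues allowed. It consists of a dimension count and one Cholesky rescaling, and it uses neither derivatives of singular values nor Jordan structure. The original paper asserts in places that the independence and the existence of the maximum are automatic. We show by examples that each can fail, and we prove a sufficient condition for each.
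\end{abstract}

\section{Introduction}\label{intro}

Consider a square matrix and a list of complex numbers. How far is the matrix, in the spectral norm, from those that have these numbers as eigenvalues? The question grew out of Wilkinson's problem on multiple eigenvalues \cite{wilkinson}. Malyshev \cite{malyshev} answered it for one double eigenvalue by maximizing a singular value of a block triangular matrix. Lippert \cite{lippert2} and Gracia \cite{gracia} treated two eigenvalues. Longer lists were studied, under additional assumptions, in \cite{lippertk,mengi,klk}. Gracia and Velasco \cite{gv} made a prescribed eigenvalue multiple by changing only the block $D$ of
\begin{equation}\label{K}
K=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A\in\C^{n\times n},\quad D\in\C^{m\times m}.
\end{equation}
Eslahchi and Kokabifar \cite{ek} extended this to $k$ eigenvalues and to any main diagonal block.

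Suppose that $\Lambda=(\lambda_1,\dots,\lambda_k)$ is given, where $k\le m$ and no $\lambda_i$ is an eigenvalue of $A$. These assumptions hold throughout. Write $K_X$ for $K$ with $D$ replaced by $X$, and $\mathcal M_k$ for the set of matrices whose characteristic polynomial is divisible by $\prod_i(z-\lambda_i)$. The problem is to minimize $\|\Delta\|_2$ subject to $K_{D+\Delta}\in\mathcal M_k$.

The main result of \cite{ek} is spread over its Sections 2--4. It says that a certain singular value $s(\gamma)$, depending on parameters $\gamma$, is a lower bound for $\|\Delta\|_2$. It says further that if the maximum $\alpha$ of $s$ is a positive simple singular value, and the singular vectors, arranged as $m\times k$ matrices $U$ and $V$, have full rank, then $\Delta_*=-\alpha UV^\dagger$ is an optimal perturbation. Our purpose is to prove this as simply as possible; see Lemma \ref{lower}, Theorem \ref{main} and Corollary \ref{block}.

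The closest earlier arguments are those of Kressner, Mengi, Naki\'c and Truhar \cite{kmnt} for pencils and of Karow and Mengi \cite{km} for matrix polynomials. Karow, Kressner and Mengi \cite{kkm} extended that work to constant perturbations of analytic matrix functions. The present problem has this form, for the function $D-zI-C(A-zI)^{-1}B$, so we claim no novelty for the formula itself. In \cite{kmnt,km} the lower bound comes from the Jordan-block formula for the solution space of a Sylvester equation, together with a genericity argument. The central identity $U^*U=V^*V$ comes from differentiating the singular value in each parameter and then establishing a commutator identity. Repeated eigenvalues are reached by a further limiting argument. In \cite{ek} the Schur complement is expanded entry by entry, and the key lemmas are referred to analogous ones in earlier papers.

Here the lower bound is a count of triangular matrices. The identity $U^*U=V^*V$ follows from one observation: a change of the inner product on $\C^k$ amounts to a change of $\gamma$, and reweighting by $U^*U-V^*V$ would increase $s$. The proof needs only Schur triangularization, Cholesky factorization and the min--max principle. The language of Sylvester equations is taken from \cite{kmnt}, and the form of $\Delta_*$ from \cite{malyshev}. The rescaling is adapted from the $D$-scalings used for the structured singular value \cite{doyle,pd}.

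Two assertions of \cite{ek} need correction. Full rank of $U$ and $V$ is a hypothesis in \cite[Lemma 2.6]{ek}, where $k=3$, but it is stated without proof as a conclusion in \cite[Lemma 3.4]{ek}. That conclusion is false, and without a rank hypothesis $\Delta_*$ can miss a prescribed eigenvalue (Example \ref{exrank}). We therefore keep such a hypothesis. Also, \cite[Section 2.2]{ek} asserts that for $k=3$ the maximum always exists, which is false too (Example \ref{exmax}).

Section \ref{secmain} contains the whole proof of the theorem. Section \ref{sechyp} gives conditions under which the maximum exists and $V$ has full rank. Section \ref{secblock} passes to an arbitrary diagonal block, and Section \ref{secex} presents the examples.

\section{Nearest submatrix with $k$ given eigenvalues}\label{secmain}

We first bound every admissible perturbation from below, and then construct one that attains the bound.

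\subsection{A lower bound for the perturbation}

For complex parameters $\gamma=(\gamma_{ij})_{1\le i<j\le k}$ and a square matrix $T$, let $Q_T(\gamma)$ be the block upper triangular matrix with diagonal blocks $T-\lambda_iI$ and with $\gamma_{ij}I$ in position $(i,j)$. As in \cite{ek}, put
\[
S_\gamma=Q_D(\gamma)-(I_k\otimes C)\,Q_A(\gamma)^{-1}(I_k\otimes B),\qquad
s(\gamma)=s_\kappa(S_\gamma),\qquad \kappa=km-k+1.
\]
Singular values are numbered in decreasing order, with $s_0=\infty$, so $s(\gamma)$ is the $k$th smallest one.

We identify a vector made of blocks $y_1,\dots,y_k$ with the matrix $Y=[y_1,\dots,y_k]$, and write $\|Y\|$ for the Frobenius norm. The min--max principle \cite{hj} then gives two facts.
\begin{itemize}
\item[(a)] If $\|S_\gamma(Y)\|\le c\|Y\|$ on a subspace of dimension $k$, then $s(\gamma)\le c$.
\item[(b)] If $\|S_\gamma(Y)\|\ge c\|Y\|$ on a subspace of dimension $\kappa$, then $s(\gamma)\ge c$. If the first inequality is strict for all $Y\ne0$ in the subspace, so is the second.
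\end{itemize}

Let $E_\gamma$ be the $k\times k$ lower triangular matrix with diagonal $\lambda_1,\dots,\lambda_k$ and with $-\gamma_{ij}$ in position $(j,i)$. Then $Q_T(\gamma)$ is the map $Y\mapsto TY-YE_\gamma$. Hence $W_\gamma(Y)=-Q_A(\gamma)^{-1}(BY)$ is the unique solution $W$ of $AW-WE_\gamma+BY=0$, and $S_\gamma(Y)=DY-YE_\gamma+CW_\gamma(Y)$. In other words, for $Z=\left[\begin{smallmatrix}W\\ Y\end{smallmatrix}\right]$,
\begin{equation}\label{res}
KZ-ZE_\gamma=\begin{bmatrix}0\\ R\end{bmatrix}
\iff W=W_\gamma(Y)\ \text{ and }\ R=S_\gamma(Y).
\end{equation}
This is all that the proof uses about $S_\gamma$. Taking $R=-\Delta Y$ gives
\begin{equation}\label{inv}
K_{D+\Delta}Z=ZE_\gamma
\iff W=W_\gamma(Y)\ \text{ and }\ S_\gamma(Y)=-\Delta Y.
\end{equation}

\begin{lemma}\label{lower}
If $K_{D+\Delta}\in\mathcal M_k$, then $\|\Delta\|_2\ge s(\gamma)$ for every $\gamma$.
\end{lemma}

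\begin{proof}
By Schur triangularization, $K_{D+\Delta}Z_0=Z_0F$ with $Z_0$ of rank $k$ and $F$ lower triangular with diagonal $\lambda_1,\dots,\lambda_k$. The linear map $L\mapsto FL-LE_\gamma$ sends lower triangular matrices to strictly lower triangular ones, so its kernel has dimension at least $k$. For $L$ in the kernel, $Z=Z_0L$ satisfies $K_{D+\Delta}Z=ZE_\gamma$. By \eqref{inv}, such a $Z$ is determined by its lower block $Y$. These blocks therefore form a subspace of dimension at least $k$, on which $\|S_\gamma(Y)\|=\|\Delta Y\|\le\|\Delta\|_2\|Y\|$. Now apply (a).
\end{proof}

\subsection{Constructing a perturbation that attains the bound}

Let $G$ be an invertible lower triangular matrix. Then $G^{-1}E_\gamma G$ is lower triangular with the same diagonal as $E_\gamma$, so it equals $E_{\gamma'}$ for some $\gamma'$. Multiplying the equation on the left of \eqref{res} by $G$ from the right shows that
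\begin{equation}\label{cov}
S_{\gamma'}(YG)=S_\gamma(Y)\,G .
\end{equation}

Suppose now that $\gamma_*$ is a local maximum point of $s$, write $S=S_{\gamma_*}$, and assume that
\begin{equation}\label{gap}
s_{\kappa-1}(S)>\alpha:=s(\gamma_*)>0 .
\end{equation}
This holds in particular when $\alpha$ is a positive simple singular value. Let $U,V\in\C^{m\times k}$ be unit left and right singular vectors for $\alpha$, with $S(V)=\alpha U$.

\begin{lemma}\label{gram}
Under these assumptions, $U^*U=V^*V$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the $\kappa$-dimensional space spanned by $V$ and the right singular vectors for $s_1(S),\dots,s_{\kappa-1}(S)$. By \eqref{gap}, the form
\[
q(Y)=\|S(Y)\|^2-\alpha^2\|Y\|^2
\]
is nonnegative on $\mathcal Y$ and vanishes there only at multiples of $V$. For a Hermitian matrix $H$ and small $t>0$, take the Cholesky factorization $GG^*=I+tH$. Then $G\to I$, and so $\gamma'\to\gamma_*$, as $t\to0$. Since $\|YG\|^2=\|Y\|^2+t\tr(HY^*Y)$, equation \eqref{cov} gives
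\begin{equation}\label{key}
\begin{gathered}
\|S_{\gamma'}(YG)\|^2-\alpha^2\|YG\|^2=q(Y)+t\,p(Y),\\
\text{where}\quad p(Y)=\tr\bigl(H\,[\,S(Y)^*S(Y)-\alpha^2Y^*Y\,]\bigr).
\end{gathered}
\end{equation}

Choose $H=U^*U-V^*V$ and suppose that $H\neq0$. Then $p(V)=\alpha^2\tr H^2>0$. Thus $q$ is positive, and hence bounded away from zero, on the compact part of the unit sphere of $\mathcal Y$ where $p\le0$. It follows that $q+tp>0$ on the whole sphere for all small $t>0$. By \eqref{key} and (b), applied to the subspace $\mathcal YG$, we get $s(\gamma')>\alpha$. This contradicts the choice of $\gamma_*$.
\end{proof}

\begin{theorem}\label{main}
Let $k\le m$, and let no $\lambda_i$ be an eigenvalue of $A$. Let $\gamma_*$ be a local maximum point of $s$ satisfying \eqref{gap}, with singular vectors $U,V$ as above. Assume that $V$ has rank $k$, or merely that $Z=\left[\begin{smallmatrix}W_{\gamma_*}(V)\\ V\end{smallmatrix}\right]$ has rank $k$. Then $\Delta_*=-\alpha UV^\dagger$ satisfies $K_{D+\Delta_*}\in\mathcal M_k$, and
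\[
\|\Delta_*\|_2=\alpha=\max_\gamma s(\gamma)=\min\{\|\Delta\|_2: K_{D+\Delta}\in\mathcal M_k\}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{gram}, $\|Ux\|=\|Vx\|$ for all $x\in\C^k$. Hence $\|\Delta_*\|_2=\alpha\|VV^\dagger\|_2=\alpha$. Also $V(I-V^\dagger V)=0$ forces $U(I-V^\dagger V)=0$, so $\Delta_*V=-\alpha U=-S(V)$. By \eqref{inv},
\[
K_{D+\Delta_*}Z=ZE_{\gamma_*}.
\]
Since $Z$ has rank $k$, the characteristic polynomial of $E_{\gamma_*}$ divides that of $K_{D+\Delta_*}$, that is, $K_{D+\Delta_*}\in\mathcal M_k$. Finally, Lemma \ref{lower} gives $s(\gamma)\le\|\Delta_*\|_2=s(\gamma_*)\le\|\Delta\|_2$ for every $\gamma$ and every admissible $\Delta$.
\end{proof}

The case $s_{\kappa-1}(S)=\alpha$, which \cite[Remark 3.5]{ek} mentions without proof, is not covered.

\section{Existence of the maximum and rank of the singular vectors}\label{sechyp}

This section is not needed for Theorem \ref{main}. It gives conditions that guarantee two of its hypotheses. Put
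\[
A_i=A-\lambda_iI,\qquad M_i=D-\lambda_iI-CA_i^{-1}B,\qquad N_{ij}=I+CA_i^{-1}A_j^{-1}B .
\]
If $T$ is block upper triangular with invertible diagonal blocks, back substitution gives
\begin{equation}\label{back}
(T^{-1})_{ij}=-T_{ii}^{-1}T_{ij}T_{jj}^{-1}+\cdots\qquad(i<j),
\end{equation}
where the omitted terms are products of inverse diagonal blocks and blocks $T_{ab}$ with $0<b-a<j-i$. Take $T=Q_A(\gamma)$. We find that $S_\gamma$ is block upper triangular with diagonal blocks $M_i$, and that its $(i,j)$ block is $\gamma_{ij}N_{ij}$ plus a polynomial in the $\gamma_{ab}$ with $b-a<j-i$.

The next lemma is our reading of \cite[Lemma 3.3]{ek}, whose rank condition, as printed, refers to blocks that are zero. The proof follows \cite[Theorem A.1]{km}.

\begin{lemma}\label{exist}
We have $s(\gamma)\le\|M_1\|_2$ for all $\gamma$. If $\rank N_{ij}\ge k$ for all $i<j$, then $s(\gamma)\to0$ as $|\gamma|\to\infty$, and so $s$ attains its maximum.
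\end{lemma}

\begin{proof}
The bound follows from (a), because $S_\gamma([y,0,\dots,0])=[M_1y,0,\dots,0]$ and $m\ge k$.

Suppose that $s(\gamma)\ge2\varepsilon>0$ along an unbounded sequence. Among the unbounded entries $\gamma_{ij}$ choose one with $j-i$ least, and pass to a subsequence on which $|\gamma_{ij}|\to\infty$. Fix $c$ with $|c|<\varepsilon$ that is not an eigenvalue of any $M_l$. By \eqref{back}, the $(i,j)$ block of $(S_\gamma-cI)^{-1}$ is
\[
-\gamma_{ij}(M_i-cI)^{-1}N_{ij}(M_j-cI)^{-1}+O(1).
\]
Its $k$th largest singular value tends to infinity, and hence so does that of $(S_\gamma-cI)^{-1}$. Thus $s_\kappa(S_\gamma-cI)\to0$, which contradicts $2\varepsilon\le s(\gamma)\le s_\kappa(S_\gamma-cI)+|c|$. The last claim follows because $s$ is continuous and nonnegative.
\end{proof}

A diagonal unitary $G$ in \eqref{cov} changes only the phases of the $\gamma_{ij}$ and preserves $s$. We therefore call $\gamma_*$ \emph{isolated up to phases} if every nearby $\gamma$ with $s(\gamma)=s(\gamma_*)$ has $|\gamma_{ij}|=|\gamma_{*ij}|$ for all $i<j$. For such points the rescaling also yields the rank assertion of \cite[Lemma 3.4]{ek}.

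\begin{lemma}\label{fullrank}
Let the $\lambda_i$ be distinct. Let $\gamma_*$ be a local maximum point of $s$ that satisfies \eqref{gap}, is isolated up to phases, and has $\gamma_{*i,i+1}\ne0$ for all $i<k$. Then $U$ and $V$ have rank $k$.
\end{lemma}

\begin{proof}
We may assume $k\ge2$. By Lemma \ref{gram}, $U$ and $V$ have the same kernel; suppose that it contains a unit vector $h$. Use \eqref{key} with $H=hh^*$, so that $p(Y)=\|S(Y)h\|^2-\alpha^2\|Yh\|^2$. Neither $p$ nor $q$ changes when a multiple of $V$ is added to $Y$, and $q$ is positive definite on the orthogonal complement of $V$ in $\mathcal Y$. Hence $q+tp\ge0$ on $\mathcal Y$ for small $t>0$. Then $s(\gamma')\ge\alpha$ by (b), and equality holds by maximality.

Write $E=E_{\gamma_*}$. Isolation now gives $\|G^{-1}EG\|=\|E\|$ for all small $t>0$. On the other hand,
\begin{align*}
\|G^{-1}EG\|^2&=\tr\bigl(E^*(I+tH)^{-1}E\,(I+tH)\bigr)\\
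&=\|E\|^2+t\,\|(I-H)EH\|^2-\frac{t}{1+t}\,\|HE(I-H)\|^2 .
\end{align*}
So the last two norms vanish. This means that $Eh=\lambda_ih$ and $E^*h=\bar\lambda_ih$ for some $i$. Since $E$ is lower triangular with distinct diagonal entries, the first equation places the first nonzero entry of $h$ in position $i$, and the second places its last nonzero entry there. Thus $h$ is a multiple of $e_i$, and row $i$ and column $i$ of $E$ vanish off the diagonal. This contradicts the assumption on the superdiagonal of $\gamma_*$.
\end{proof}

\section{Changing an arbitrary main diagonal block}\label{secblock}

Let $K$ have square diagonal blocks $A_{11},\dots,A_{rr}$, of which only $A_{ii}$ may be changed. A permutation similarity brings $K$ to the form \eqref{K}, where $D=A_{ii}$ and $A$ is obtained from $K$ by deleting block row $i$ and block column $i$. The similarity preserves the characteristic polynomial and carries a perturbation of $A_{ii}$ to the same perturbation of $D$. This proves the following.

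\begin{corollary}\label{block}
Suppose that $A_{ii}$ has order at least $k$ and that no $\lambda_j$ is an eigenvalue of this matrix $A$. Then Lemma \ref{lower} bounds from below the norm of every perturbation of $A_{ii}$ that puts $K$ in $\mathcal M_k$. Under the hypotheses of Theorem \ref{main}, $\Delta_*$ is such a perturbation of least spectral norm.
\end{corollary}

The introduction of \cite{ek} states the spectral condition for the separate blocks $A_{jj}$, $j\ne i$. Its formulas invert $A-\lambda_jI$, however, so the condition above is the one that they use.

\section{Examples}\label{secex}

In both examples $\Lambda=(-6,6,12)$ and $A=0$, so that $S_\gamma(Y)=DY-YE_\gamma+CBYE_\gamma^{-1}$.

\begin{example}[The rank hypothesis cannot be dropped]\label{exrank}
Let $n=1$, $m=4$, and
\[
B=C^T=[6,0,0,0],\qquad D=\diag(2,13,0,0).
\]
Every $N_{ij}$ has rank at least $3$. Take $\gamma_{*12}=\gamma_{*13}=\gamma_{*23}=\frac12$ and $E=E_{\gamma_*}$. The map $S$ multiplies the four rows of $Y$ from the right by
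\[
f(E),\quad 13I-E,\quad -E,\quad -E,\qquad\text{where } f(z)=2-z+36/z .
\]
The off-diagonal part of $E$ has norm less than $1$. Hence the singular values of $13I-E$ differ from $19,7,1$ by less than $1$, and those of $E$ exceed $5$.

Since $f(\pm6)=2$ and $f(12)=-7$, we have $f(E)=2I-9P$, where $P$ is the spectral projector of $E$ for the eigenvalue $12$. It has rank one and range $\C e_3$. It is not Hermitian, because $e_3e_3^*$ does not commute with $E$. So $f(E)$ is unitarily similar to
\[
[\,2\,]\oplus\begin{bmatrix}-7&\beta\\0&2\end{bmatrix},\qquad\beta\ne0 .
\]
The second summand has norm greater than $7$ and determinant $-14$, so its other singular value is less than $2$. Altogether, $S$ has exactly two singular values below $2$, and $s(\gamma_*)=2$ is simple.

The perturbation $\Delta=\diag(-2,-1,0,0)$ has norm $2$ and produces the eigenvalues $-6,6,12,0,0$. By Lemma \ref{lower}, $\gamma_*$ is a global maximum point, and all its entries are positive. But the singular vectors for $2$ come from the summand $[\,2\,]$, so $U=V$ and only the first row of $V$ is nonzero. Thus $\rank V=1$ and $\Delta_*=\diag(-2,0,0,0)$. The eigenvalues of $K_{D+\Delta_*}$ are $-6,6,13,0,0$, and the prescribed value $12$ is missing.
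\end{example}

\begin{example}[The maximum need not exist]\label{exmax}
Let $n=m=3$, and
\[
B=I,\qquad C=\diag(39,36,36),\qquad D=\begin{bmatrix}1/2&1\\0&1\end{bmatrix}\oplus[\,9\,].
\]
Then $N_{12}=\diag(-\frac1{12},0,0)$ and
\[
M_1=\begin{bmatrix}0&1\\0&1\end{bmatrix}\oplus[\,9\,],\quad
M_2=\begin{bmatrix}1&1\\0&1\end{bmatrix}\oplus[\,9\,],\quad
M_3=\begin{bmatrix}-33/4&1\\0&-8\end{bmatrix}\oplus[\,0\,].
\]
The map $S_\gamma$ acts separately on the first two rows of $Y$ and on the third row, and the latter action is singular. On matrices $Y$ supported in the first two rows and the first two columns, it acts as
\[
\Phi=\begin{bmatrix}0&1&g&0\\0&1&0&0\\0&0&1&1\\0&0&0&1\end{bmatrix},\qquad g=-\frac{\gamma_{12}}{12}.
\]
The eigenvalues of $\Phi^*\Phi$ are $0$, $2$ and the two roots of $(1-x)(|g|^2+2-x)=1$. The smaller root $\tau$ lies in $(0,1)$ and tends to $1$ as $|g|\to\infty$, while the larger root exceeds $2$.

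Apply (a) to the span of a null vector in the third row and the right singular vectors of $\Phi$ for $0$ and $\sqrt\tau$. This gives $s(\gamma)\le\sqrt\tau<1$ for all $\gamma$. If $\gamma_{13}=\gamma_{23}=0$, then $S_\gamma$ is, up to a permutation, $\Phi\oplus9I_2\oplus M_3$. The two nonzero singular values of $M_3$ are at least $7$, so in this case $s(\gamma)=\sqrt\tau$. Hence $\sup s=1$, and the supremum is not attained.
\end{example}

\end{document}
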